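# Sharp Regret Bounds for Offline Multi-Agent Reinforcement Learning with Factorized World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent world models for offline multi-agent reinforcement learning (MARL) often decode each agent's observation separately, and their regret is bounded through a Kullback–Leibler information loss. If observations remain dependent given the latent state, this loss has a floor that can grow with the observation dimension and that more data cannot remove. We determine which part of the loss can harm a decentralized team. We introduce the *team information loss* (TIL), which charges each agent only for the dependence that its actions can carry, and prove that it bounds the regret of the Bayes-optimal policy. The bound allows any number of agents and nonlinear, state-dependent observation models. For Gaussian observations we characterize worst-case regret up to universal constants, for every pair of a true law and a factorized model: errors in the marginals count in full, while an agent with $b$ action bits contributes only its $b$ largest squared cross-correlations. We also obtain the minimax regret of learning Gaussian observation models offline. With $I$ agents of dimension $d$, the effective number of parameters is $Id^2+I^2bd$, against $I^2d^2$ for a centralized controller.

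## 1 Introduction

Offline MARL learns cooperative policies from a fixed dataset. Under partial observability, a natural approach is to fit a world model with a latent global state and optimize decentralized policies inside it. Since the policies cannot be tested before deployment, one needs to know which errors of the model lead to regret.

Xiong et al. [1], building on Fellows et al. [2], bound regret by the multi-agent posterior information loss (MPIL), the posterior mean of the KL divergence between the true and learned kernels. Their model treats local observations as independent given the latent state and joint action. A compact latent state will generally omit shared factors, such as lighting or vibration, that affect several sensors. MPIL is then at least the total correlation of the observations, and in high dimension the bound can be vacuous even with infinite data. Its proof also makes no use of decentralization: it protects equally against a controller that sees every observation.

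A team is more constrained than such a controller. Dependence between two observations matters only when information about them is combined, and that information must pass through the agents' actions. We prove an inequality that quantifies this restriction. It allows unlimited memory, signalling through the environment, and correlations that change in response to the agents' behavior.

The inequality gives three results. First, MPIL can be replaced in the regret bound by TIL, which can tend to zero while MPIL diverges (Theorem 5.1). Second, for every Gaussian observation law and factorized Gaussian model, we identify the worst-case regret up to a universal constant, using a matching two-round signalling strategy (Theorem 5.2). Third, we determine the minimax offline regret for unknown Gaussian observation models (Theorem 5.3).

## 2 Preliminaries

We consider a decentralized partially observable Markov decision process (Dec-POMDP) [3] with $I$ agents and standard Borel spaces. The initial latent state and observations have law $P_0$, which is shared by all models. At time $t$, agent $i$ draws $a_{i,t}\sim\pi_i(\cdot\mid h_{i,t})$ from its local observation-action history. Write $x_t=(s_t,a_t)$ for the latent state and joint action. The environment then draws, independently,
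$$(s_{t+1},r_t)\sim T(\cdot\mid x_t),\qquad z_{t+1}=(z_{i,t+1})_{i\le I}\sim O(\cdot\mid x_t).$$
As in the analysis of [1], the latent state is taken to be Markov. Rewards lie in $[0,1]$, the return is $J^\pi(\mathcal M)=\mathbb E\sum_t\gamma^tr_t$, and $\mathcal R_{\max}=1/(1-\gamma)$. The true environment is $\mathcal M^\star=(T^\star,O^\star)$. Its occupancy measure under $\pi$ is $\rho^\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(x_t)$.

Fix integers $b_i\ge1$. A joint policy has *bandwidth* $b=(b_1,\dots,b_I)$ if there are fixed action distributions $\bar\pi_i$ such that
$$D_{\rm KL}\big(\pi_i(\cdot\mid h)\,\|\,\bar\pi_i\big)\le b_i\log2\qquad\text{for all }i,h.$$
Let $\Pi_b$ be the set of these policies. If agent $i$ has at most $2^{b_i}$ actions, then $\Pi_b$ contains **every** history-dependent decentralized policy. For actions in a bounded box, the condition follows from a lower bound on policy entropy.

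We write $\|\cdot\|$ for the Euclidean or operator norm and $\sigma_k$ for the $k$th largest singular value, taken to be zero beyond the rank. For a symmetric $W$ with eigenvalues $w_k$, let $\operatorname{tr}(W-\lambda)_+=\sum_k\max\{w_k-\lambda,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

## 3 Related Work

Model-based offline guarantees usually pass through a statistical distance between the full true and learned distributions [1, 2, 4, 5]. Value-aware learning and value equivalence [6, 7] observe that a model needs to be accurate only for the relevant policies and value functions. We compute what this principle requires of an observation model when the policies are decentralized.

The closest technical results come from communication complexity. Chakrabarti and Regev [8] proved the linear lower bound for Gap-Hamming, and Vidick [9] gave a proof through the second moment of an inner product on a rectangle. Hadar et al. [10] showed that two parties exchanging $k$ bits about $\varrho$-correlated samples obtain KL divergence $O(\varrho^2k)$ against independence. Girish et al. [11] obtained a corresponding Fourier bound by controlling the inner product of the parties' conditional means. Related work treats two-party testing of a correlation vector [12] and minimax distributed covariance estimation [13].

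Our argument uses the second-moment and conditional-mean viewpoints of [9, 11], and the idea from [10] of treating the correlated part of the noise as public. For two parties and a fixed correlation level, Lemma A.1 is a Fisher-information bound of the kind proved in [10, 11]. Control requires more: any number of parties, a separate budget for each, the whole correlation spectrum, and correlations chosen adaptively by the transcript. To our knowledge, that inequality and the three regret theorems are new.

## 4 Methodology

### 4.1 Factorized World Models

A factorized world model $\mathcal M_\theta$ has kernels $T_\theta$ and $O_\theta=\bigotimes_iO_{\theta,i}$. Let $\mathbb E_\theta$ denote the average under any posterior or ensemble, and let $\nu$ be the offline distribution of $x$. The *reducible loss* is
$$\kappa_\theta(x)=D_{\rm KL}\big(T^\star(\cdot|x)\,\|\,T_\theta(\cdot|x)\big)+\sum_iD_{\rm KL}\big(O^\star_i(\cdot|x)\,\|\,O_{\theta,i}(\cdot|x)\big),$$
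where $O_i^\star$ is the $i$th marginal. The MPIL of [1] decomposes as
$$\mathcal I=\mathbb E_\theta\mathbb E_\nu\kappa_\theta+\mathbb E_\nu\,D_{\rm KL}\Big(O^\star(\cdot|x)\,\Big\|\,\bigotimes_iO^\star_i(\cdot|x)\Big).\tag{1}$$
The second term is the total correlation. Training cannot change it.

### 4.2 Residual Dependence

We describe dependence through shared factors that the latent state omits. A *sensor representation* of $O^\star$ on a measurable set $\mathcal X_0$ writes the observations at each $x\in\mathcal X_0$ as
$$z_i=\psi_i\big(x,\;g_i(x,G)+\xi_i\big).\tag{2}$$
Here $G,\xi_1,\dots,\xi_I$ are independent standard Gaussian vectors of any finite dimensions, drawn afresh at each step. The maps $\psi_i$ are arbitrary measurable maps. The measurable maps $g_i$ are $C^2$ in $G$, with first and second derivatives bounded uniformly in $(x,G)$. The values of these bounds do not enter our results.

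For $u\in[0,1]$, let $G_i^u=\sqrt u\,G+\sqrt{1-u}\,G_i'$, where the $G_i'$ are independent copies of $G$. With $\nabla g_i$ the Jacobian in $G$, define
$$\Gamma_{ij}=\nabla g_i(x,G_i^u)\,\nabla g_j(x,G_j^u)^\top\quad(i\ne j),\qquad W_i=\sum_{j\ne i}\Gamma_{ij}\Gamma_{ij}^\top.\tag{3}$$
The eigenvalues of $W_i$ measure how strongly each direction of agent $i$'s observation is tied to its teammates.

### 4.3 Team Information Loss

For thresholds $\lambda\in[0,\infty)^I$, put
$$\ell_\lambda(x)=\min\Big\{1,\ \sup_{u\in[0,1]}\mathbb E\sum_i\operatorname{tr}(W_i-\lambda_i)_+\Big\}$$
on $\mathcal X_0$, and $\ell_\lambda=1$ elsewhere. For a coverage coefficient $C\ge1$, the **team information loss** is
$$\mathcal T=\mathbb E_\theta\mathbb E_\nu\kappa_\theta+\inf_\lambda\Big\{\frac1C\sum_ib_i\lambda_i+\mathbb E_\nu\ell_\lambda\Big\}.\tag{4}$$
All eigenvalues below $\lambda_i$ together cost $b_i\lambda_i/C$, however many there are.

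For a Gaussian covariance $\Sigma\succ0$ with blocks indexed by agents, define the cross-correlation matrix $R$ by $R_{ii}=0$ and $R_{ij}=\Sigma_{ii}^{-1/2}\Sigma_{ij}\Sigma_{jj}^{-1/2}$. Let $R_i$ be its $i$th block row.

**Proposition 4.1.** *Suppose $z_i$ is a measurable function of $(x,y_i)$, where $y\sim\mathcal N(\mu(x),\Sigma(x))$ and $\Sigma(x)\succ0$. Then there is a sensor representation on $\mathcal X_0=\{x:\|R(x)\|\le1/2\}$ with $W_i=4R_iR_i^\top$. If $z=y$, this representation gives $\mathcal T\le24\,\mathcal I$.*

See Appendix A.1 for the proof. By (1) and (4), two factorized posteriors on the same latent space have the same difference in TIL as in MPIL, whenever these are finite. The likelihood-based refinement of [1] therefore already optimizes TIL. The two losses differ in the floor that remains afterwards.

## 5 Regret Analysis

We bound regret by TIL, show that the bound has the correct form for every Gaussian instance, and determine the dependence on dataset size.

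### 5.1 Controlling Regret with the TIL

**Theorem 5.1.** *Let $\pi^\star,\hat\pi\in\Pi_b$ satisfy $\mathbb E_\theta J^{\hat\pi}(\mathcal M_\theta)\ge\mathbb E_\theta J^{\pi^\star}(\mathcal M_\theta)$, and suppose $\rho^{\pi^\star},\rho^{\hat\pi}\le C\nu$. For every sensor representation,*
$$J^{\pi^\star}(\mathcal M^\star)-J^{\hat\pi}(\mathcal M^\star)\le14\,\mathcal R_{\max}\sqrt{\frac{C\,\mathcal T}{1-\gamma}}.$$

Appendix A.2 contains the proof. The theorem applies in particular when $\pi^\star$ is optimal and $\hat\pi$ is Bayes-optimal in $\Pi_b$. The coverage condition is that of [1]. If the representation holds everywhere and $W_i\preceq\lambda_i\mathrm{Id}$ throughout, dependence contributes at most $\sum_ib_i\lambda_i$ to $C\mathcal T$. This contribution involves neither the observation dimensions nor $C$.

### 5.2 Worst-Case Regret for Every Gaussian Instance

Let $P$ be a nondegenerate Gaussian law on $\prod_i\mathbb R^{d_i}$, with marginals $P_i$ and cross-correlation $R$. Let $Q=\bigotimes_iQ_i$ be a nondegenerate factorized Gaussian law. Define
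$$\mathcal L_b(P,Q)=\sum_{i=1}^I\Big[D_{\rm KL}(P_i\|Q_i)+\sum_{k=1}^{b_i}\sigma_k(R_i)^2\Big].\tag{5}$$

A *$(P,Q)$-pair* is an environment and a model whose only difference is that the model replaces $P$ by $Q$. Precisely, they share a finite state space, $P_0$, $T$, action sets $\{0,1\}^{b_i}$ and observation maps $z_i=\psi_i(x,y_i)$. In the model, $y\sim Q$ at every $x$. In the environment, $y\sim P$ at some values of $x$ and $y\sim Q$ at the others. Let $\operatorname{Regret}(P,Q)$ be the supremum, over such pairs, of the true regret of a policy that is optimal in the model.

**Theorem 5.2.** *For all $I,b,P,Q$ and all $\gamma\in[1/2,1)$,*
$$\operatorname{Regret}(P,Q)\asymp\mathcal R_{\max}\min\bigg\{1,\sqrt{\frac{\mathcal L_b(P,Q)}{1-\gamma}}\bigg\}.$$
*The lower bound holds in a pair with four states, for every policy that is optimal in the model.*

The proof is in Appendix A.3. The result holds separately for each $P$ and $Q$, with no logarithmic factors or condition numbers. Hence no other measure of the discrepancy between $P$ and $Q$ can improve the guarantee by more than a universal constant.

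### 5.3 Minimax Regret from Offline Data

Consider a finite state set $S$, joint action set $A=\prod_i\{0,1\}^{b_i}$, and known $P_0$, $T$ and $\psi_i$. Observations are $z_i=\psi_i(x,y_i)$, where $y_i\in\mathbb R^{d_i}$ and $1\le b_i\le d_i$. The law of $y$ is $\mathcal N(\mu(x),\Sigma(x))$, with unknown parameters satisfying $\frac12\mathrm{Id}\preceq\Sigma(x)\preceq2\,\mathrm{Id}$. Correlations of constant size are allowed.

The dataset contains $N$ independent draws of $y$ at each $x$. Put
$$D=\sum_id_i,\qquad K=\sum_id_i^2+D\log_2(|S||A|).$$

**Theorem 5.3.** *Planning with the sample means and covariances gives*
$$\mathbb E[\operatorname{Regret}]\lesssim\mathcal R_{\max}\min\bigg\{1,\sqrt{\frac{K}{(1-\gamma)N}}\bigg\}.$$
*Conversely, if $\gamma\ge1/2$ and $4\le|S|\le|A|^2$, there are $P_0,T,\psi_i$ for which every offline algorithm has worst-case expected regret of at least this order.*

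Appendix A.4 gives the proof. The learned model here is not factorized, so the regret tends to zero. Each covariance has order $D^2$ free parameters, but a team needs only enough data for $K$ of them. A centralized controller is the case $I=1$, where $K\ge D^2$.

## 6 Examples

**MPIL can diverge while regret vanishes.** Take two agents with binary actions, $d$-dimensional observations, correctly modelled marginals and $R_{12}=d^{-1/4}\mathrm{Id}$, where $d\ge2$. Then $D_{\rm KL}(P\|Q)\ge\sqrt d/2$, while $\mathcal L_b=2/\sqrt d$. For fixed $\gamma\ge1/2$, the worst-case regret is of order $d^{-1/4}$. By comparison, a unit shift in one standard Gaussian coordinate has KL divergence $1/2$ and can cost a constant fraction of $\mathcal R_{\max}$.

**Nonlinear shared factors.** Suppose coordinate $k$ of each $g_i$ depends on $G$ only through $G_k$, with derivative bounded by $\epsilon$ in absolute value. Then $W_i\preceq(I-1)\epsilon^4\mathrm{Id}$. With correct transitions and marginals, regret is at most
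$$14\,\mathcal R_{\max}\,\epsilon^2\sqrt{\frac{(I-1)\sum_ib_i}{1-\gamma}},$$
regardless of the number of omitted factors.

**Large teams.** With $I$ agents of dimension $d$, each with $b$ action bits, and $|S|\le|A|^2$, we have $K\asymp Id^2+I^2bd$. The sample size needed to approach the decentralized optimum is smaller by a factor of order $\min\{I,d/b\}$ than that needed to approach the centralized one.

## 7 Conclusion

Action bandwidth limits how much unmodelled dependence can harm a decentralized team. TIL turns this into a regret guarantee for factorized world models. For Gaussian observations, the same principle gives the worst-case regret of every instance and the minimax offline rate, up to universal constants.

The analysis assumes a Markov latent state and does not address the cost of planning. Our lower bounds are Gaussian, and we do not claim that the dependence on $C$ is optimal. Extending the results to omitted factors that persist over time is a natural next step.

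## A Appendix: Proofs

Throughout, $H=1/(1-\gamma)$, $\varphi$ is the standard Gaussian density, and $\mathrm{MI}$ is mutual information.

### A.1 Proof of Proposition 4.1

The vectors $\sqrt2\,\Sigma_{ii}^{-1/2}(y_i-\mu_i)$ have joint covariance $(\mathrm{Id}+2R)+\mathrm{Id}$. If $\|R\|\le1/2$, they can be written as $g+\xi$ with $g=(\mathrm{Id}+2R)^{1/2}G$. Thus $\Gamma_{ij}=2R_{ij}$ and $W_i=4R_iR_i^\top$.

For $\lambda=0$ we have $\ell_0=\min\{1,4\|R\|_F^2\}$, both on and off $\mathcal X_0$. If $R$ has eigenvalues $w_k>-1$, the total correlation of $y$ is
$$\frac12\sum_k\big(w_k-\log(1+w_k)\big)\ge\frac16\sum_k\min\{w_k^2,1/4\}\ge\frac{\ell_0}{24}.$$
Comparing (1) with (4) proves the claim. ∎

### A.2 Proof of Theorem 5.1

We first bound the information that an interaction can reveal about dependence.

A *driven process* of length $n$ has independent standard Gaussian vectors $\xi_{t,i}$ and a transcript
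$$\tau=\big(s_0,z_0,(a_t,\omega_t,s_{t+1},r_t)_{t<n}\big),$$
where the $\omega_t$ are auxiliary variables. Actions follow a policy in $\Pi_b$. Every other entry is drawn from a kernel of the preceding entries, using fresh randomness. The observation $z_{i,t+1}$ is a function of $\xi_{t,i}$ and the transcript up to $\omega_t$.

**Lemma A.1 (bandwidth inequality).** *In a driven process, let $\Gamma_t$ be a bounded symmetric block matrix with zero diagonal blocks, determined by the transcript up to $\omega_t$. Put*
$$W_{t,i}=\sum_j\Gamma_{t,ij}\Gamma_{t,ij}^\top,\qquad Y=\sum_{t<n}\sum_{i<j}\xi_{t,i}^\top\Gamma_{t,ij}\xi_{t,j}.$$
*Then $\mathbb EY=0$, and for every $\lambda\in[0,\infty)^I$,*
$$\mathbb E\big[\mathbb E[Y\mid\tau]^2\big]\le5\Big(n\sum_ib_i\lambda_i+\mathbb E\sum_{t,i}\operatorname{tr}(W_{t,i}-\lambda_i)_+\Big).$$

*Proof.* **Step 1: conditional independence.** Stack $\xi_i=(\xi_{t,i})_{t<n}$. For any prefix of $\tau$, the joint law of $\xi$ and that prefix has density
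$$\prod_i\Big[\varphi(\xi_i)\prod_t\frac{d\pi_i(\cdot\mid h_{i,t})}{d\bar\pi_i}(a_{i,t})\Big],$$
where $t$ ranges over the actions in the prefix. The reference measure is Lebesgue measure times the law that the prefix would have with actions drawn from the $\bar\pi_i$.

The $i$th factor depends only on $\xi_i$ and the prefix. Hence the $\xi_i$ are conditionally independent given any prefix. Given the prefix before $a_t$, so are the pairs $(\xi_i,a_{i,t})$. Entries other than actions add no information about $\xi$, so the chain rule gives
$$\mathrm{MI}(\xi_i;\tau)=\sum_{t<n}\mathrm{MI}(\xi_i;a_{i,t}\mid\text{prefix before }a_t)\le nb_i\log2.\tag{6}$$

Let $m_i$ and $V_i$ be the conditional mean and covariance of $\xi_i$ given $\tau$. The conditional law has a density, so $V_i\succ0$ almost surely. Define
$$\Phi_i=V_i-\mathrm{Id}-\log V_i+m_im_i^\top\succeq0.$$
Its trace is $2D_{\rm KL}(\mathcal N(m_i,V_i)\|\mathcal N(0,\mathrm{Id}))$. Gaussians maximize entropy for a given covariance, so
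$$\mathbb E\operatorname{tr}\Phi_i\le2\,\mathrm{MI}(\xi_i;\tau)\le2nb_i\log2.\tag{7}$$

**Step 2: a variance comparison.** Write $\Gamma_{ij}=\bigoplus_t\Gamma_{t,ij}$ and $W_i=\bigoplus_tW_{t,i}$. The noise at time $t$ is independent of $\Gamma_t$ and of the past. The time increments of $Y$ are therefore martingale differences, and
$$\mathbb EY=0,\qquad\mathbb EY^2=\mathbb E\sum_{i<j}\|\Gamma_{ij}\|_F^2,\qquad\mathbb E\,\xi_i^\top W_i\xi_i=\mathbb E\operatorname{tr}W_i.\tag{8}$$

Condition on $\tau$ and expand $Y$ in the independent centered vectors $\xi_i-m_i$. The bilinear terms are orthogonal to each other and to the linear terms. Thus
$$\operatorname{Var}(Y\mid\tau)\ge\sum_{i<j}\operatorname{tr}(V_i\Gamma_{ij}V_j\Gamma_{ij}^\top).$$
Express each $\Gamma_{ij}$ in eigenbases of $V_i$ and $V_j$, and apply $vv'\ge1+\log v+\log v'$ to each pair of eigenvalues. This yields
$$\operatorname{Var}(Y\mid\tau)\ge\sum_{i<j}\|\Gamma_{ij}\|_F^2+\sum_i\operatorname{tr}(W_i\log V_i).$$

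Take expectations and subtract from $\mathbb EY^2$. The Frobenius terms cancel, leaving
$$\mathbb E\big[\mathbb E[Y\mid\tau]^2\big]\le-\sum_i\mathbb E\operatorname{tr}(W_i\log V_i)=\sum_i\mathbb E\operatorname{tr}(W_i\Phi_i).\tag{9}$$
The equality holds because the last identity in (8) says that $\mathbb E\operatorname{tr}\big(W_i(V_i+m_im_i^\top-\mathrm{Id})\big)=0$. All terms are integrable by (7).

**Step 3: splitting the spectrum.** Let $E_t$ be block diagonal, with $i$th block the spectral projection of $W_{t,i}$ onto $[0,2\lambda_i]$. Set $\Gamma_t'=E_t\Gamma_tE_t$ and $\Gamma_t''=\Gamma_t-\Gamma_t'$, and split $Y=Y'+Y''$ accordingly.

The matrices $W_{t,i}'$ formed from $\Gamma_t'$ are at most $2\lambda_i\mathrm{Id}$. Applying (9) to $Y'$ and using (7),
$$\mathbb E\big[\mathbb E[Y'\mid\tau]^2\big]\le4(\log2)\,n\sum_ib_i\lambda_i.$$
The decomposition $\Gamma_t''=(\mathrm{Id}-E_t)\Gamma_t+E_t\Gamma_t(\mathrm{Id}-E_t)$ is Frobenius-orthogonal. Since $w\le2(w-\lambda_i)$ for $w>2\lambda_i$,
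$$\|\Gamma_t''\|_F^2\le2\|(\mathrm{Id}-E_t)\Gamma_t\|_F^2\le4\sum_i\operatorname{tr}(W_{t,i}-\lambda_i)_+.$$
By (8), $\mathbb E(Y'')^2\le2\,\mathbb E\sum_{t,i}\operatorname{tr}(W_{t,i}-\lambda_i)_+$. The triangle and Cauchy–Schwarz inequalities finish the proof, since $4\log2+2<5$. ∎

**Lemma A.2 (simulation).** *Suppose $O^\star$ has a sensor representation on $\mathcal X_0$, and a model $\mathcal M$ is factorized there with reducible loss $\kappa$. Put $L=\kappa+\ell_\lambda$ on $\mathcal X_0$ and $L=1$ elsewhere. For every $\pi\in\Pi_b$,*
$$|J^\pi(\mathcal M^\star)-J^\pi(\mathcal M)|\le7H\sqrt{H\Big(\sum_ib_i\lambda_i+\mathbb E_{\rho^\pi}L\Big)}.$$

*Proof.* Fix $n$, and set $\beta=n\sum_ib_i\lambda_i$ and $\delta_n=\beta+\mathbb E_{\mathcal M^\star}\sum_{t<n}L(x_t)$. We claim that
$$|\mathbb E_{\mathcal M^\star}r_{n-1}-\mathbb E_{\mathcal M}r_{n-1}|\le7\sqrt{\delta_n}.\tag{10}$$
We may assume $\delta_n\le1$.

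**Stopping.** Stop at the first $t<n$ with $\sum_{j\le t}L(x_j)\ge1$, before drawing $(s_{t+1},r_t,z_{t+1})$. Afterwards use fixed dummy states, rewards and observations. Let $\Lambda\in[0,1]$ be the sum of $L(x_t)$ over the executed steps. Each such step has $L(x_t)<1$, so it lies in $\mathcal X_0$ and the truncation in $\ell_\lambda$ is inactive. In $\mathcal M^\star$, the stopping probability is at most $\delta_n$ by Markov's inequality.

**Interpolation.** Let $\mathbb E_u$ refer to the stopped process with transitions $T^\star$ and with $G_i^u$ in place of $G$ in (2). Its observation kernel is $O^\star$ at $u=1$ and $\bigotimes_iO_i^\star$ at $u=0$. It is a driven process with $\omega_t=(G_{t,i}^u)_i$.

The vectors $y_i=g_i(x,G_i^u)+\xi_i$ have joint density $p_u(y|x)=\mathbb E\prod_i\varphi(y_i-g_i)$. The covariance of $(G_i^u)_i$ has constant diagonal blocks and off-diagonal blocks $u\,\mathrm{Id}$. For a centered Gaussian vector with covariance $\Sigma_u$, the interpolation formula [14, §1.3] reads $\frac d{du}\mathbb Ef=\frac12\mathbb E\langle\partial_u\Sigma_u,\nabla^2f\rangle$. Here it gives
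$$\partial_up_u(y|x)=\mathbb E\Big[\prod_k\varphi(y_k-g_k)\sum_{i<j}(y_i-g_i)^\top\Gamma_{ij}(y_j-g_j)\Big].$$

The $L^1(dy)$ norm of this derivative is bounded uniformly in $u$ and $x$. Apply the product rule to the trajectory density and then Fubini's theorem. For every bounded function $F$ of the states, actions and rewards, $u\mapsto\mathbb E_uF$ is absolutely continuous and
$$\frac d{du}\mathbb E_uF=\mathbb E_u[FY]=\operatorname{Cov}_u\big(F,\mathbb E_u[Y\mid\tau]\big)\tag{11}$$
almost everywhere. Here $Y$ uses (3) on executed steps and $\Gamma_t=0$ afterwards.

Put $f(u)=\beta+\mathbb E_u\Lambda$. Lemma A.1 gives
$$\Big|\frac d{du}\mathbb E_uF\Big|\le\sqrt{5f(u)\operatorname{Var}_uF}.$$
Taking $F=\Lambda$ and using $\operatorname{Var}_u\Lambda\le\mathbb E_u\Lambda$ shows $|f'|\le\sqrt5f$. Since $f(1)\le\delta_n$, Grönwall's inequality gives $f\le e^{\sqrt5}\delta_n\le10\delta_n$ on $[0,1]$. Consequently, for $F\in[0,1]$,
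$$|\mathbb E_1F-\mathbb E_0F|\le\tfrac12\sqrt{50\delta_n}.$$

**Replacing the marginals.** By the chain rule, the KL divergence from the process at $u=0$ to the stopped model $\mathcal M$ is at most $\mathbb E_0\Lambda\le10\delta_n$. Pinsker's inequality bounds their total variation distance by $\sqrt{5\delta_n}$.

Let $F^-$ and $F^+$ equal $r_{n-1}$ if there is no stop, and equal $0$ and $1$ respectively otherwise. In each of $\mathcal M^\star$ and $\mathcal M$, the unstopped mean reward lies between the stopped means of $F^-$ and $F^+$. In $\mathcal M^\star$ these differ by at most $\delta_n$. The left side of (10) is therefore at most
$$\delta_n+\tfrac12\sqrt{50\delta_n}+\sqrt{5\delta_n}\le7\sqrt{\delta_n}.$$

Finally, sum (10) with discounting and apply Jensen's inequality, using
$$(1-\gamma)\sum_{t\ge0}\gamma^t\delta_{t+1}=H\Big(\sum_ib_i\lambda_i+\mathbb E_{\rho^\pi}L\Big).\qquad∎$$

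To prove the theorem, note that the hypothesis on posterior values bounds the regret by
$$\sum_{\pi\in\{\pi^\star,\hat\pi\}}\mathbb E_\theta|J^\pi(\mathcal M^\star)-J^\pi(\mathcal M_\theta)|.$$
Apply Lemma A.2, coverage and Jensen's inequality in $\theta$. Taking the infimum over $\lambda$ gives the result. ∎

### A.3 Proof of Theorem 5.2

Write $\mathcal D=\sum_i\sum_{k\le b_i}\sigma_k(R_i)^2$. Since $b_i\ge1$, we have $\|R\|^2\le\sum_i\|R_i\|^2\le\mathcal D$.

#### Upper bound

Regret is always at most $H$, which suffices if $\mathcal D>1/4$. Otherwise use Proposition 4.1 with $\lambda_i=4\sigma_{b_i}(R_i)^2$. Wherever $y\sim P$,
$$\sum_i\big[b_i\lambda_i+\operatorname{tr}(W_i-\lambda_i)_+\big]=4\mathcal D,\tag{12}$$
and elsewhere $W_i=0$. Data processing gives $\kappa\le\sum_iD_{\rm KL}(P_i\|Q_i)$. By Lemma A.2, the regret is at most $28H\sqrt{H\mathcal L_b}$.

#### Three tools for the lower bound

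A *two-round protocol* operates on one sample $y$. Agent $i$ sees $y_i$ and broadcasts at most $b_i$ bits in each round. Private random seeds are allowed, because an agent with perfect recall can implement them by drawing each action from its conditional law given its history. Write $\mathrm{Hel}^2=\int(\sqrt p-\sqrt q)^2\le D_{\rm KL}$.

**(a) From moments to total variation.** If a statistic $Z$ has fourth moment $O(1)$ under two laws $p$ and $q$, then
$$(\mathbb E_pZ-\mathbb E_qZ)^2\le\int|p-q|\cdot\int|p-q|Z^2\lesssim\mathrm{TV}(p,q)\,\mathrm{Hel}(p,q).\tag{13}$$
Both steps use Cauchy–Schwarz, the second with $|p-q|=|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$.

**(b) Hellinger distance of broadcasts.** Suppose $\mathcal D\le1/4$. The broadcast laws of a two-round protocol under $P$ and $\bigotimes_iP_i$ satisfy $\mathrm{Hel}\le4\sqrt{\mathcal D}$.

Indeed, the protocol is a driven process with $n=3$ in which only $\Gamma_0$ is nonzero. Let $q_u$ be the broadcast law along the interpolation. It has finite support, which does not depend on $u$. By (11), Lemma A.1 and (12),
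$$\sum_m\frac{q_u'(m)^2}{q_u(m)}\le60\mathcal D.$$
Integrating $\|\partial_u\sqrt{q_u}\|\le\frac12\sqrt{60\mathcal D}$ proves the claim.

**(c) Sums of local bits.** Theorem 1 of [15] states the following. If jointly Gaussian vectors $y_i$ have covariance $\Sigma\preceq p\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{II})$, then $\mathbb E\prod_if_i(y_i)\le\prod_i(\mathbb Ef_i(y_i)^p)^{1/p}$ for nonnegative measurable $f_i$.

When the spectrum of $\Sigma$ lies in $[1/2,3/2]$, we can take $p=3$. For functions $B_i(y_i)\in[-1,1]$ and weights with $\sum_i\alpha_i^2\le1$, Hoeffding's lemma then gives
$$\mathbb E\exp\Big(t\sum_i\alpha_i(B_i-\mathbb EB_i)\Big)\le e^{3t^2/2}.$$
In particular, the centered sum has fourth moment $O(1)$.

**Lemma A.3.** *Some two-round protocol has broadcast laws under $P$ and $Q$ at total variation distance $\gtrsim\min\{1,\sqrt{\mathcal L_b(P,Q)}\}$.*

*Proof.* Local affine maps reduce to $Q=\mathcal N(0,\mathrm{Id})$ and $P=\mathcal N(\mu,\mathrm{Id}+\Delta)$ without changing $\mathcal L_b$. Let $\Delta_{i,-i}$ be block row $i$ without its diagonal block. Define
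$$\varepsilon_i^2=\|\mu_i\|^2+\|\Delta_{ii}\|_F^2,\qquad\varepsilon_{\rm m}^2=\sum_i\varepsilon_i^2,\qquad\varepsilon^2=\varepsilon_{\rm m}^2+\sum_i\sum_{k\le b_i}\sigma_k(\Delta_{i,-i})^2.$$
Then $\|\Delta\|\le2\varepsilon$. For $\varepsilon\le1/4$, whitening changes singular values by bounded factors, and the Gaussian KL formula gives
$$D_{\rm KL}(P_i\|Q_i)\asymp\varepsilon_i^2,\qquad\mathcal L_b\asymp\varepsilon_{\rm m}^2+\mathcal D\asymp\varepsilon^2.\tag{14}$$

Fix a sufficiently small universal $\varepsilon_*$. If $\varepsilon>\varepsilon_*$, each agent replaces $y_i$ by $\sqrt v\,y_i+\sqrt{1-v}\,y_i'$, using private standard Gaussian noise $y_i'$. This preserves $Q$ and maps $(\mu,\Delta)$ to $(\sqrt v\mu,v\Delta)$, so a suitable $v$ makes $\varepsilon=\varepsilon_*$. It thus suffices to obtain distance $\gtrsim\varepsilon$ when $0<\varepsilon\le\varepsilon_*$. We use two protocols.

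**Detecting marginal errors.** Suppose $\varepsilon_{\rm m}>0$. For each $i$ with $\varepsilon_i>0$, consider the statistic
$$\frac{\langle\mu_i,y_i\rangle+y_i^\top\Delta_{ii}y_i-\operatorname{tr}\Delta_{ii}}{\varepsilon_i}.$$
Its means under $P_i$ and $Q_i$ differ by at least $\varepsilon_i/2$. It is a Gaussian quadratic with second moment $O(1)$, hence fourth moment $O(1)$, under both laws. By (13), (14) and Pinsker's inequality, $\mathrm{TV}(P_i,Q_i)\asymp\varepsilon_i$.

Agent $i$ broadcasts the indicator $B_i$ of a set with $\mathbb E_PB_i-\mathbb E_QB_i=\mathrm{TV}(P_i,Q_i)$. The statistic
$$Z=\sum_i\frac{\varepsilon_i}{\varepsilon_{\rm m}}(B_i-\mathbb E_QB_i)$$
has mean zero under $Q$ and mean $\asymp\varepsilon_{\rm m}$ under $P$. Its fourth moments are bounded by (c). By (b), (14) and the triangle inequality, the broadcast laws have $\mathrm{Hel}\lesssim\varepsilon$. Hence (13) gives
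$$\mathrm{TV}\gtrsim\varepsilon_{\rm m}^2/\varepsilon.\tag{15}$$

**Detecting dependence.** Suppose $\mathcal D>0$. We distinguish $P$ from $\bigotimes_iP_i$. After local centering and whitening, these laws are $\mathcal N(0,\mathrm{Id}+R)$ and $\mathcal N(0,\mathrm{Id})$.

Let the rows of $E_i$ be the top $\min\{b_i,d_i\}$ orthonormal eigenvectors of $R_iR_i^\top$, so that $\sum_{i,j}\|E_iR_{ij}\|_F^2=\mathcal D$. Averaging over random subsets of agents gives a set $\mathcal U$ with
$$\eta^2:=\sum_{i\in\mathcal U,\ j\notin\mathcal U}\|E_iR_{ij}\|_F^2\ge\mathcal D/4.$$
Put $X=(E_iy_i)_{i\in\mathcal U}$. Under $P$ its covariance is $\mathrm{Id}+\Xi$, with $\|\Xi\|_F^2\le\mathcal D$. For $j\notin\mathcal U$, let $M_j=\operatorname{Cov}_P(y_j,X)$ and $\eta_j=\|M_j\|_F$. Then $\sum_j\eta_j^2=\eta^2\le\mathcal D$.

In round one, the agents in $\mathcal U$ broadcast the sign vector $U=\operatorname{sign}(X)$. In round two, each $j\notin\mathcal U$ broadcasts
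$$B_j=\operatorname{sign}\langle y_j,M_jU\rangle,$$
using a fair coin if $M_jU=0$. Let $Z=\sum_j(\eta_j/\eta)B_j$. Under the product law the $B_j$ are independent fair signs, so $\mathbb EZ=0$ and $\mathbb EZ^4\le3$.

Under $P$, conditionally on $X$, the vector $y_j$ has mean $M_j(\mathrm{Id}+\Xi)^{-1}X$ and covariance $\mathrm{Id}-M_j(\mathrm{Id}+\Xi)^{-1}M_j^\top$. Let $e_j=M_jU/\|M_jU\|$, with $e_j=0$ when $M_jU=0$. Then
$$f_j(X):=\mathbb E_P[B_j\mid X]=\Psi\bigg(\frac{\langle e_j,M_j(\mathrm{Id}+\Xi)^{-1}X\rangle}{v_j(U)}\bigg),\qquad v_j(U)=1+O(\eta_j^2).$$
Here $\Psi(t)=2\int_0^t\varphi=\sqrt{2/\pi}\,t+O(t^2)$ and $|\Psi(t)|\le|t|$. In particular,
$$|f_j(X)|\lesssim\|M_j(\mathrm{Id}+\Xi)^{-1}X\|.\tag{16}$$

Let $\mathbb E_0$ denote expectation for standard Gaussian $X$. By (16), $\mathbb E_0f_j^2\lesssim\eta_j^2$. Also,
$$\chi^2\big(\mathcal N(0,\mathrm{Id}+\Xi)\,\|\,\mathcal N(0,\mathrm{Id})\big)=\det(\mathrm{Id}-\Xi^2)^{-1/2}-1\lesssim\mathcal D.$$
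Thus $|\mathbb E_Pf_j-\mathbb E_0f_j|\lesssim\eta_j\sqrt{\mathcal D}$. Linearizing $\Psi$, replacing $v_j$ by $1$, and replacing $(\mathrm{Id}+\Xi)^{-1}$ by $\mathrm{Id}$ each incur an error of at most the same order. Since $\mathbb E_0[X\mid U]=\sqrt{2/\pi}\,U$,
$$\mathbb E_PB_j=\frac2\pi\,\mathbb E_0\|M_jU\|+O(\eta_j\sqrt{\mathcal D}).$$
We have $\mathbb E_0\|M_jU\|^2=\eta_j^2$ and $\mathbb E_0\|M_jU\|^4\le3\eta_j^4$. Hölder's inequality gives $\mathbb E_0\|M_jU\|\ge\eta_j/\sqrt3$. For small $\varepsilon_*$, it follows that $\mathbb E_PZ\gtrsim\eta\gtrsim\sqrt{\mathcal D}$.

Given $X$, the covariance of $(y_j)_{j\notin\mathcal U}$ is a Schur complement with spectrum in $[1/2,3/2]$. Hence (c) bounds the fourth moment of $Z-\mathbb E_P[Z\mid X]$. Moreover, $|\mathbb E_P[Z\mid X]|\le(\sum_jf_j^2)^{1/2}$, whose fourth moment is $O(\eta^4)$ by (16).

Now (13) and (b) give distance $\gtrsim\sqrt{\mathcal D}$ between the broadcasts under $P$ and under $\bigotimes_iP_i$. By Pinsker's inequality, the same protocol distinguishes $P$ from $Q$ with
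$$\mathrm{TV}\ge c_1\sqrt{\mathcal D}-c_2\varepsilon_{\rm m}\tag{17}$$
for universal $c_1,c_2>0$. Use (17) if $c_2\varepsilon_{\rm m}\le c_1\sqrt{\mathcal D}/2$, and (15) otherwise. By (14), either case gives $\mathrm{TV}\gtrsim\varepsilon$. ∎

#### Repetition

Let $g>0$ be the distance in Lemma A.3, attained by a test $F\in\{0,1\}$ with $\mathbb E_PF-\mathbb E_QF=g$. For an integer $m\ge1$, put $g'=\frac14\min\{g,m^{-1/2}\}$. Output a bit with success probability $\frac12+(g'/g)(F-\mathbb E_QF)$. Its means under $Q$ and $P$ are $\frac12$ and $\frac12+g'$.

For $m$ independent repetitions, the two laws have $\mathrm{Hel}\lesssim\sqrt m\,g'$. Apply (13) to $m^{-1/2}$ times the sum of the bits centered at $\frac12$. This yields a test whose acceptance probabilities under $P$ and $Q$ differ by
$$\mathrm{adv}\gtrsim\min\{1,\sqrt{m\mathcal L_b}\}.\tag{18}$$

#### The four-state environment

We may assume $\mathcal L_b>0$. The state consists of the parity of $t$ and a fixed hidden bit $w$, with $\Pr(w=0)=\frac12+\zeta$. At odd times, the first bit of agent 1's action is a guess, and the reward is $1$ if it equals $w$. All other rewards are zero.

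Agent $i$ observes $z_{i,t+1}=(y_i,a_t)$. In the environment, $y\sim P$ at the single pair
$$x^\circ=(w=1,\ t\text{ even},\ a=0),$$
and $y\sim Q$ elsewhere.

In the model, $w$ is independent of all observations and actions. If $\zeta>0$, a policy is therefore optimal there exactly when it always guesses $0$ almost surely. Since $P$ and $Q$ are equivalent, it also does so in the environment.

Consider instead $m=\lceil H\rceil$ cycles of six steps. In each cycle, the team plays $a=0$ at the first even time to obtain a sample, and runs the protocol at the next two even times. It guesses $0$ at odd times. After these cycles, agent 1 always guesses the output of the test in (18).

At every odd $t>6m$, this improves the probability of a correct guess by at least $\mathrm{adv}/2-2\zeta$. Take $\zeta=\mathrm{adv}/8$. For $\gamma\ge1/2$ we have $\gamma^H\ge1/4$, so the regret is at least
$$\frac{\mathrm{adv}}4\cdot\frac{\gamma^{6m+1}}{1-\gamma^2}\gtrsim H\min\{1,\sqrt{H\mathcal L_b}\}.\qquad∎$$

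### A.4 Proof of Theorem 5.3

Put $B=\sum_ib_i$ and $q=\log_2(|S||A|)$, so that $B\le\min\{D,q\}$.

#### Upper bound

We may assume $K\le N$. Let $\Delta(x)=\Sigma(x)-\hat\Sigma(x)$ and
$$\mathcal E=\max_x\|\hat\mu(x)-\mu(x)\|^2+\sum_id_i\max_x\|\Delta_{ii}(x)\|^2+B\max_x\|\Delta(x)\|^2.$$

We use the standard Gaussian concentration bounds [16, Chapters 3–4]. In dimension $d$, with covariance at most $2\,\mathrm{Id}$, the following hold with probability at least $1-4e^{-t}$:
$$\|\hat\mu-\mu\|^2\lesssim\frac{d+t}N,\qquad\|\hat\Sigma-\Sigma\|\lesssim\sqrt{\frac{d+t}N}+\frac{d+t}N.$$
A union bound over $x$ and integration of the tails give
$$\mathbb E\mathcal E\lesssim\frac{\sum_id_i(d_i+q)+B(D+q)}N\lesssim\frac KN.$$
By Jensen's inequality, it suffices to show that every policy's value is estimated to within $O(H\sqrt{H\mathcal E})$. This is immediate if $\max_x\|\Delta\|>1/32$, so assume otherwise. Then $\hat\Sigma\succeq\frac14\mathrm{Id}$.

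Append to the latent state an unobserved standard Gaussian vector $v$, redrawn at each step. Put $\bar v=(\hat\Sigma(x)-\frac14\mathrm{Id})^{1/2}v$. Given $(x,v)$, draw
$$y\sim\mathcal N(\hat\mu+\bar v,\tfrac14\mathrm{Id})\ \text{ in the model},\qquad y\sim\mathcal N(\mu+\bar v,\tfrac14\mathrm{Id}+\Delta)\ \text{ in the environment}.$$
Integrating out $v$ recovers the original kernels, so no value changes.

On the enlarged state space the model is factorized, and
$$\kappa\lesssim\|\hat\mu-\mu\|^2+\sum_i\|\Delta_{ii}\|_F^2\le\mathcal E.$$
The true conditional cross-correlation satisfies $\|R\|\le10\|\Delta\|\le1/2$. Proposition 4.1 with $\lambda_i=400\max_x\|\Delta\|^2$ gives $\ell_\lambda=0$ and $\sum_ib_i\lambda_i\lesssim\mathcal E$. Lemma A.2 gives the required bound.

#### Lower bound

Use the four-state environment with $\zeta=0$, padded with unreachable states. Take $Q=\mathcal N(0,\mathrm{Id})$ and $P=\mathcal N(0,\mathrm{Id}+\Delta)$. Only the $N$ samples at $x^\circ$ depend on $\Delta$.

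**The prior.** Mark the first $b_i$ coordinates of each agent. Call a matrix position *active* if it lies in a diagonal block or has a marked row or column. The number $p$ of active positions satisfies $p_0\le p\le2p_0$, where
$$p_0=\sum_id_i^2+\sum_ib_i(D-d_i)\ge\max\Big\{\sum_id_i^2,\ BD\Big\}.$$
Since $B\le q\le3B$, we have $p\asymp K$.

Let $\Delta$ be symmetric and zero outside the active positions. Its active entries are uniform in $\{-\delta,\delta\}$ and independent up to symmetry, where
$$\delta=\alpha\min\{N^{-1/2},(pH)^{-1/2}\}$$
for a small universal $\alpha$. Put $\bar\varepsilon=\delta\sqrt{pH}\le\alpha$. Then $\|\Delta\|_F\le\alpha$, so the covariance constraint holds.

**The optimal team.** The top $b_i$ squared singular values of a matrix sum to at least the squared Frobenius norm of any $b_i$ of its rows. Applying this to the marked rows shows that $\varepsilon^2$ in (14) lies between $p_0\delta^2$ and $p\delta^2$. Hence $\mathcal L_b\asymp p\delta^2$.

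Let $J_0=\frac12\sum_{t\text{ odd}}\gamma^t$ be the value of blind guessing. For every realization of $\Delta$, the policy of Appendix A.3 achieves
$$J^\pi-J_0\ge c_3H\bar\varepsilon,\tag{19}$$
with $c_3>0$ independent of $\alpha$.

**The learner.** Fix the dataset and the algorithm's randomness, and hence its policy. Draw in advance the samples $y^1,y^2,\dots$ to be used at even times with $a=0$. They have law $P$ if $w=1$ and law $Q$ if $w=0$.

Given these samples, the probability of guessing $1$ at an odd time $t$ is a function $F_t(y^1,\dots,y^t)\in[0,1]$ determined by the policy alone. Thus
$$J^{\hat\pi}-J_0=\frac12\sum_{t\text{ odd}}\gamma^t\big(\mathbb E_PF_t-\mathbb E_QF_t\big).$$
Let $\Omega_t=\frac12\sum_{k\le t}(y^k(y^k)^\top-\mathrm{Id})$ and $Z_t=\mathbb E_Q[F_t\Omega_t]$. For symmetric $M$ we have $\mathbb E_Q\langle M,\Omega_t\rangle^2=t\|M\|_F^2/2$, so $\|Z_t\|_F\le\sqrt t$.

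Also $\mathbb E_P\langle\Delta,\Omega_t\rangle=t\|\Delta\|_F^2/2$. Expanding the square therefore gives
$$\mathbb E_Q\Big(\frac{dP^{\otimes t}}{dQ^{\otimes t}}-1-\langle\Delta,\Omega_t\rangle\Big)^2=\det(\mathrm{Id}-\Delta^2)^{-t/2}-1-\frac t2\|\Delta\|_F^2.$$
This is $O(t^2\|\Delta\|_F^4)$ when $t\|\Delta\|_F^2\le1$. In that range,
$$\big|\mathbb E_PF_t-\mathbb E_QF_t-\langle\Delta,Z_t\rangle\big|\lesssim tp\delta^2.\tag{20}$$
Outside that range (20) also holds, since its left side is at most $1+\sqrt{tp}\,\delta$.

Let $\sigma$ be any one of the independent signs of $\Delta$. Flipping it changes the data law by $O(N\delta^2)$ in KL divergence. By Pinsker's inequality and convexity of total variation,
$$\mathbb E\big[\mathbb E[\sigma\mid\text{data}]^2\big]\le\mathbb E\big|\mathbb E[\sigma\mid\text{data}]\big|=\mathrm{TV}\big(\text{data}\mid\sigma=1,\ \text{data}\mid\sigma=-1\big)\lesssim\alpha.$$
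Hence $\mathbb E\|\mathbb E[\Delta\mid\text{data}]\|_F^2\lesssim\alpha p\delta^2$. The matrix $Z_t$ depends only on the data and independent randomness, so $\mathbb E\langle\Delta,Z_t\rangle\lesssim\delta\sqrt{\alpha pt}$. Combining this with (20),
$$\mathbb E[J^{\hat\pi}-J_0]\lesssim\sum_t\gamma^t\big(\delta\sqrt{\alpha pt}+tp\delta^2\big)\lesssim H(\sqrt\alpha\,\bar\varepsilon+\bar\varepsilon^2)\lesssim\sqrt\alpha\,H\bar\varepsilon.$$

Choose $\alpha$ so that this is at most half the right side of (19). The expected regret under the prior, and hence for some fixed $\Delta$, is at least
$$\frac{c_3}2H\bar\varepsilon\asymp H\min\{1,\sqrt{HK/N}\}.\qquad∎$$
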